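# No Equivariant Denoiser Copies Every Graph Quickly: Align All but √n Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph diffusion model can copy a graph in one step if every node of the target is aligned with a node of the input. We ask how many steps of absorbing-state diffusion are needed when $m$ of the $n$ nodes are left unmapped, and both the denoiser and the noise schedule may be chosen freely. For graphs with $K$ labels, the worst-case answer is $1+m^2/n$, up to logarithms and a factor $n^{O(1/K)}$. Thus $\sqrt n$ unmapped nodes cost only polylogarithmically many steps, while $n^{1/2+\gamma}$ can cost polynomially many. Without alignment, there are graphs with a constant number of labels on which every permutation equivariant denoiser needs $n^{1-\gamma}$ steps under any schedule, and $n^{2-\gamma}$ under the linear one. Cross-entropy training does not attain the optimal rate: its minimizer can need $\Omega(m)$ steps.

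## 1 Introduction

In graph-to-graph tasks such as retrosynthesis, most of the output is a copy of the input. Laabid et al. (2025) showed that copying is already a problem for graph diffusion. On a fully noised input, the equivariant denoiser with the smallest cross-entropy predicts only label frequencies. Their remedy is to *align* the two graphs through a node mapping and to stay equivariant on the unmapped nodes. They remark that the mapping need not be complete, and that extra denoising steps can make up for its defects.

Their analysis does not count these extra steps. It also leaves open whether the difficulty comes from equivariance or from the training loss. The sampler reveals entries at random, and the random pattern soon tells the nodes apart. A well-designed equivariant denoiser might use this pattern in place of a mapping and finish in a few steps.

This leads to our question: **how much alignment does the best possible denoiser need in order to copy quickly?** We find a threshold at $\sqrt n$ unmapped nodes. An untouched unmapped node is cheap, because it can imitate a node of the input. The expensive object is a pair of unmapped nodes whose only revealed entry is the one between them. Equivariance forces the same predictions on both nodes, while the label between them can force them to differ. About $m^2/n$ such pairs arise, whatever the denoiser does.

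**Overview of contributions.**

| Section | Result | Statement |
|---|---|---|
| 3.1 | With three labels, mapping half of the nodes is not enough | Theorem 1 |
| 3.2 | A lower bound of $m^2/n^{1+\gamma}$ for every mapping, including the empty one | Theorem 2 |
| 3.3 | A denoiser that copies in $\tilde O(1+m^2/n)$ steps | Theorem 3 |
| 4 | The cross-entropy optimum needs $\tilde\Theta(m)$ steps in the worst case | Theorem 4 |

## 2 Preliminaries

### 2.1 Copying with a partial node mapping

An *entry* is a subset of $[n]$ of size one (a node entry) or two (a pair). A *$K$-labelled graph* $Y$ gives each entry $e$ a label $Y_e\in[K]$. "No edge" counts as a label, so simple graphs have $K=2$. After renumbering, the node mapping is the identity on a set $M\subseteq[n]$. The unmapped nodes form the set $U=[n]\setminus M$, and $m=|U|$.

A *state* $x$ gives each entry either a label or the mask $\perp$. Entries with a label are *revealed*. An *embedding* of $x$ is a permutation $\varphi$ of $[n]$ with $x_e=Y_{\varphi(e)}$ for every revealed $e$. It is *faithful* if it fixes $M$ pointwise. A fully revealed state is a *copy* if it has an embedding, and a *faithful copy* if it has a faithful one.

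### 2.2 Absorbing-state diffusion with an arbitrary denoiser

We use absorbing-state diffusion (Austin et al., 2021), factorized over nodes and pairs (Vignac et al., 2023), and number the steps in the order of generation. A *schedule* is a sequence $0=p_1<\dots<p_{T+1}=1$. The sampler starts with all entries masked. In step $i$ it does the following.

1. It calls the denoiser on the current state $x$ and obtains a distribution $D_i(x)_e$ on $[K]$ for each masked entry $e$.
2. It selects each masked entry independently with probability $(p_{i+1}-p_i)/(1-p_i)$.
3. It labels the selected entries independently according to $D_i(x)$.

Laabid et al. use the *linear schedule* $p_i=(i-1)/T$. As in their appendix on intermediate noise levels, the mask is an extra symbol that the denoiser never predicts. We do not treat the variant in their main text that merges the mask with the empty label.

**Aligned equivariance.** A denoiser may depend on $Y$, $M$ and the schedule in any way. We require only that

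$$D_i(\pi x)_{\pi(e)}=D_i(x)_e\qquad\text{for all }\pi\in\mathrm{Sym}(U),\tag{1}$$

where $(\pi x)_{\pi(e)}=x_e$. Every aligned permutation equivariant denoiser in the sense of Laabid et al. satisfies (1). When the nodes of $Y$ carry distinct positional encodings, as in their construction, aligned equivariance imposes nothing further. For $m=n$, condition (1) is ordinary permutation equivariance.

**A common clock.** Give each entry an independent exponential reveal time with rate $1/n$, and make call $i$ at time $-n\ln(1-p_i)$. Each entry takes its label from the latest call before its reveal time. This describes the same sampler. At time $s\ll n$, a typical node lies in about $s$ revealed entries. The denoiser has no influence on which entries these are.

### 2.3 Related Work

**Equivariance and symmetry breaking.** Laabid et al. (2025) compute the cross-entropy optimum for copying at full noise, and at all noise levels for graphs without edges. Zhao et al. (2024) show that one application of an equivariant network cannot realize every graph transformation, and use diffusion to avoid this obstacle. Yan et al. (2023) and Zhou et al. (2026) argue that symmetrized targets are harder to learn. Our lower bounds concern complete sampling runs and all equivariant denoisers. They rest on the classical principle that symmetric agents must act alike (Angluin, 1980). For the use of a random graph as a source of identifiers, see Rybicki et al. (2026).

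**Step counts in masked diffusion.** For denoisers that return the true conditional marginals, Chen et al. (2025) and Lavenant and Zanella (2025) express the sampling error through an information curve. Wainwright (2026) also treats independent unmasking, and Wen et al. (2026) prove lower bounds for adaptive orders. Applied to copying, this approach gives $\tilde O(m)$ steps, which Theorem 3 improves to $\tilde O(1+m^2/n)$. Huang (2026) proves round lower bounds for arbitrary factorized kernels that must output a uniformly random permutation. Those bounds come from the entropy of the target. Here any single copy is acceptable, so without (1) one step would suffice.

## 3 Why unmapped nodes cost steps and how to limit the cost

### 3.1 Twin pairs defeat every denoiser

Call $\{u,v\}\subseteq U$ a *twin pair* if the entry $\{u,v\}$ is revealed and no other entry containing $u$ or $v$ is. By (1), the denoiser makes the same prediction for $\{u,w\}$ and $\{v,w\}$, for every other node $w$.

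Suppose that the unmapped nodes of $Y$ are points of a grid, and that the label between two of them names a coordinate in which they differ. Suppose also that the label towards a mapped node says whether one coordinate is below, at or above some threshold. Consider a twin pair whose label names coordinate $c$, and the predictions for the thresholds on that coordinate.

If the denoiser ever predicts "at", the twins may receive the same value of coordinate $c$, which contradicts their label. If it never does, its predictions jump from "above $a$" to "below $a+1$" for some $a$, and one twin may receive both. In either case, two entries revealed in the same step can ruin the sample.

**Theorem 1 (Three labels force polynomially many steps).** *Fix $K\ge3$. There is $c_K>0$ such that, for large $n$ and every $2\le m\le n/2$, some $K$-labelled graph and some mapping with $m$ unmapped nodes have the following property. For every denoiser satisfying (1) and every $T$-step schedule, the probability of a faithful copy is at most*

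$$\exp\Big(-c_K\frac{m^{2-2/K}}{nT}\Big)+O\Big(\frac n{m^2}\Big).$$

The proof is in Apps. A.1 and A.2. With half of the nodes mapped, three labels force $\Omega(n^{1/3})$ steps and four labels force $\Omega(n^{1/2})$.

### 3.2 The obstruction persists without a mapping

In Theorem 1, the mapping fixes which node holds which threshold. An unaligned sampler has more freedom, since it may reinterpret earlier labels through a different embedding. We remove this freedom by building an error-correcting code into the labels. The code identifies the threshold of almost every node after a time that is only a small multiple of $\ln n$. Many twin pairs are still untouched at that time.

**Theorem 2 (No equivariant denoiser copies every graph quickly).** *For every $\gamma\in(0,1)$ there are $K=O(1/\gamma)$ and $K$-labelled graphs $Y_n$ on $n$ nodes with the following property. Take any mapping with $m^2\ge n^{1+\gamma}$, where $m=n$ is allowed, and any denoiser satisfying (1). Suppose that either*

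*(a) the schedule is arbitrary and $T\le m^2/n^{1+\gamma}$, or*

*(b) the schedule is linear and $T\le m^2/n^{\gamma}$.*

*Then the output is a copy of $Y_n$ with probability $o(1)$, uniformly over these choices.*

The proof is in App. A.3. The theorem excludes all copies, faithful or not. For $m=n$, part (b) says that the linear schedule needs nearly as many steps as there are entries.

### 3.3 Solution: let untouched nodes imitate one input node

Call an unmapped node *blank* if it lies in no revealed entry. Our denoiser chooses one unused node $y$ of the input. Towards mapped nodes, it gives every blank node the labels of $y$. These labels never contradict one another, however many of them are drawn at once.

The remaining danger is that too many nodes come to resemble $y$. However, $j$ mapped nodes split the unused nodes into at most $K^j$ classes. So $y$ can be chosen to lie in a large class on average, and each imitator can be moved to a different member of its class. Only the other symmetric configurations, of which there are about $m^2/n$, call for short steps.

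**Theorem 3 (Copying with a partial mapping).** *Fix $K$ and $\varepsilon\in(0,1)$. For large $n$, every $K$-labelled graph and every mapping with $m$ unmapped nodes admit a denoiser satisfying (1) and a schedule with*

$$T=O_K\Big(\frac{\log^2n}{\varepsilon}\Big(1+\frac{m^2\log^2 n}{n}\Big)\Big)$$

*that produce a faithful copy with probability at least $1-\varepsilon$. The schedule does not depend on the graph.*

The proof is in App. A.4. Let $T_K(n,m)$ be the least number of steps that gives a copy with probability at least $1/2$, in the worst case over graphs and mappings. Theorems 2 and 3 give the threshold.

**Corollary (The alignment threshold).** *For fixed $K$, fixed $\alpha\in[0,1]$ and large $n$,*

$$n^{\max(0,\,2\alpha-1)-O(1/K)}\;\le\; T_K\big(n,\lfloor n^\alpha\rfloor\big)\;\le\; n^{\max(0,\,2\alpha-1)+o(1)}.$$

## 4 Case study: cross-entropy training

Let $Z=\pi Y$, with $\pi$ uniform in $\mathrm{Sym}(U)$. The *posterior denoiser* returns the law of $Z_e$ given that $Z$ agrees with the state, and the uniform law if agreement is impossible. It satisfies (1). Any denoiser satisfying (1) has the same expected loss on $Y$ as on $Z$, so the posterior denoiser minimizes the cross-entropy for copying.

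**Theorem 4 (The cross-entropy optimum pays for every unmapped node).**

*(a) Fix $K$ and $\varepsilon\in(0,1)$. For large $n$ and $m\ge1$, there is a schedule with $O(\varepsilon^{-1}m\log^2n)$ steps under which the posterior denoiser faithfully copies any given graph with probability at least $1-\varepsilon$.*

*(b) For large $n$ and every even $m\le n/2$, there are a simple graph and a mapping on which it yields a faithful copy with probability at most $2e^{-c_1m/T}$ under every schedule. Here $c_1>0$ is an absolute constant.*

Part (a) is the information-curve argument of Chen et al. (2025) and Lavenant and Zanella (2025), applied to our sampler. Both parts are proved in App. A.5.

Without alignment, the trained denoiser is therefore nearly optimal in the worst case for large $K$, and equivariance itself is responsible for the cost. With $\sqrt n$ unmapped nodes, the loss is responsible. Its minimizer can need $\Omega(\sqrt n)$ steps where $O(\log^4n)$ suffice.

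## 5 Conclusion

We determined the worst-case cost of an incomplete node mapping, up to an exponent that vanishes as the number of labels grows. The cost is governed by the number of twin pairs, which places the threshold at $\sqrt n$ unmapped nodes.

There are several limitations. For fixed $K$, the exponents do not match exactly. The number of labels in Theorem 2 is a large constant, and we do not know whether simple graphs can force polynomially many steps on every denoiser. The hard graphs are artificial, and the results concern exact copies. Theorem 3 provides a function, with no bound on the size of a network that computes it. Finally, the lower bounds do not cover samplers that revise entries, choose which entries to reveal, or attach random features to unmapped nodes.

# Appendices

App. A.1 proves two lemmas that the lower bounds share. Apps. A.2–A.5 prove Theorems 1–4. All times refer to the clock of Sec. 2.2.

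## A.1 Proof that Trapped Twin Pairs Force Short Steps

In this section, "embedding" may mean either any embedding or a faithful one, consistently throughout. *Success* means that the output has an embedding. Revealing entries can only shrink the set of embeddings.

We use the following estimate. Consider a time interval of length $\eta\le1$ with no call in its interior, and let $D$ be the prediction in force. Suppose that a set of entries, masked at the start of the interval, satisfies $\sum_eD_e(\ell)\ge\theta n$ for some label $\ell$ and some $\theta\le1$. Since $1-e^{-\eta/n}\ge\eta/(2n)$,

$$\Pr(\text{one of these entries receives }\ell\text{ in the interval})\ge1-e^{-\theta\eta/2}\ge\theta\eta/4.\tag{2}$$

**Definition.** A state is a *$\beta$-trap* if it has no embedding, or if there are disjoint node sets $(W_i)_{i\in I}$ with the following two properties.

1. Each $W_i$ has at least $\beta n$ nodes and contains no node of a twin pair.
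2. For every twin pair $\{u,v\}$ and all labels $(\ell_i)_{i\in I}$, there are distinct $(u_1,i),(u_2,j)\in\{u,v\}\times I$ that *conflict*. This means that for all $w\in W_i$ and $w'\in W_j$, giving $\{u_1,w\}$ the label $\ell_i$ and $\{u_2,w'\}$ the label $\ell_j$ leaves no embedding.

**Lemma 1.** *Let $d\ge1$ and $\Lambda=m^2e^{-2d}/n$. Suppose that at most $\tau$ calls fall in $(d,d+1)$, where $\tau$ is a positive integer. For absolute constants $c_0,C_0>0$ and every denoiser satisfying (1),*

$$\Pr(\text{the state at time }d\text{ is a }\beta\text{-trap, and success})\le\exp\Big(-\frac{c_0\Lambda\beta^2}{K^2\tau}\Big)+\frac{C_0}{\Lambda}.$$

*Proof.* We may assume $\Lambda\ge1$, so that $m\ge2$ and $d\le\ln n$. Let $N_s$ count the twin pairs at time $d$ that are still twin pairs at time $s\ge d$. Each pair meets $2(n-1)$ other entries, so

$$\mu:=\mathbb EN_{d+1}=\binom m2(1-e^{-d/n})\,e^{-2(n-1)(d+1)/n}\ge\Lambda/60.$$

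Two distinct overlapping pairs cannot both be twin pairs. Two disjoint pairs share four of the entries that must stay masked. Hence

$$\operatorname{Var}N_{d+1}\le\mu+\mu^2\big(e^{4(d+1)/n}-1\big).$$

Since $d/n\le1/\Lambda$, Chebyshev's inequality gives $\Pr(N_{d+1}<\mu/2)=O(1/\Lambda)$.

Cut $(d,d+1]$ into $2\tau$ intervals of length $\eta=1/(2\tau)$. At least $\tau$ of them have no call in their interior. Consider one of these, starting at time $s$. Condition on a history up to $s$ in which the state at time $d$ was a trap with sets $W_i$.

Let $\{u,v\}$ be a pair counted by $N_s$. Exchanging $u$ and $v$ fixes the state seen at the latest call. So $D_{\{u,w\}}=D_{\{v,w\}}$ for all $w\in\bigcup_iW_i$. For each $i$, choose a label $\ell_i$ with

$$\sum_{w\in W_i}D_{\{u,w\}}(\ell_i)\ge\beta n/K.$$

Take conflicting $(u_1,i)$ and $(u_2,j)$ for these labels. They involve disjoint sets of masked entries. By (2), the conflict occurs during the interval with probability at least $(\beta\eta/(4K))^2$.

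Different twin pairs involve disjoint sets of entries, so these events are conditionally independent. If $N_s\ge\mu/2$, an embedding therefore survives the interval with conditional probability at most $\exp(-\mu\beta^2\eta^2/(32K^2))$.

The count $N_s$ is nonincreasing in $s$. Conditioning successively over $\tau$ such intervals gives

$$\Pr(\text{trap},\ N_{d+1}\ge\mu/2,\ \text{success})\le\exp\Big(-\frac{\mu\beta^2}{128K^2\tau}\Big).\qquad\square$$

**Lemma 2.** *For each $a\in[q]$, choose one of the claims $z<a$, $z=a$, $z>a$ about an integer $z\in[q]$. Then either some chosen claim holds for at most one $z$, or some two chosen claims hold together for no $z$.*

*Proof.* Suppose that the first alternative fails. Then no claim is an equality, the first claim is $z>1$, and the last is $z<q$. So for some $a$, the claims $z>a$ and $z<a+1$ are both chosen. $\square$

## A.2 Proof that Three Labels Force Polynomially Many Steps

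Let $q=\lceil m^{1/K}\rceil$, and give the unmapped nodes $y$ distinct vectors $z(y)\in[q]^K$. Split $M$ into sets $W_{c,a}$, indexed by $(c,a)\in[K]\times[q]$, each with at least $n/(4Kq)$ nodes. Define $Y$ as follows.

- A pair of unmapped nodes $y,y'$ has as its label the least $c$ with $z_c(y)\ne z_c(y')$.
- A pair $\{y,w\}$ with $y\in U$ and $w\in W_{c,a}$ has label 1, 2 or 3 according as $z_c(y)$ is less than, equal to or greater than $a$.
- All other entries have label 1.

We claim that every state is a $1/(4Kq)$-trap for faithful embeddings. Take a twin pair $\{u,v\}$ with label $c$, and consider the labels $\ell_{c,1},\dots,\ell_{c,q}$. If some $\ell_{c,a}$ exceeds 3, that label is impossible, so $(u,(c,a))$ and $(v,(c,a))$ conflict.

Otherwise each $\ell_{c,a}$ is a claim about coordinate $c$, and Lemma 2 applies. If the claim at $a$ allows at most one value, then $(u,(c,a))$ and $(v,(c,a))$ conflict, because the images of $u$ and $v$ must differ in coordinate $c$. If the claims at $a$ and $a'$ are incompatible, then $(u,(c,a))$ and $(u,(c,a'))$ conflict.

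Lemma 1 with $d=1$, $\tau=T$ and $q\le2m^{1/K}$ proves Theorem 1. $\square$

## A.3 Proof that No Equivariant Denoiser Copies Every Graph Quickly

We construct a graph whose nodes can be classified from a few random entries. This is similar in spirit to the self-ordered graphs of Goldreich and Wigderson (2021), though we use none of their results.

**Parameters.** Put

$$k=\lceil264/\gamma\rceil,\qquad q=\lceil n^{1/k}\rceil,\qquad Q=kq,\qquad\rho=\lceil(16\ln Q)^{1/3}\rceil.$$

Throughout, $n$ is large, and so are $Q$ and $\rho$. For $h\in[k]\times[q]$, choose binary words $\Gamma(h)$ with positions indexed by $[\rho]^3$, such that any two differ in at least a quarter of the positions. Random words work with positive probability. Indeed, by Hoeffding's inequality, each of the fewer than $Q^2$ pairs fails with probability at most $e^{-\rho^3/8}\le Q^{-2}$.

**The graph.** Give the nodes $y$ distinct vectors $z(y)\in[q]^k$. Give each node also

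- a *side* $\sigma(y)\in\{0,1\}$,
- an *address* $r(y)\in[\rho]^3$,
- a *query* $h(y)\in[k]\times[q]$.

There are $2\rho^3Q=o(n)$ possible triples, so we can give each triple to at least $n/(3\rho^3Q)$ nodes. The *message* from $y$ to $y'$ consists of

- the side $\sigma(y)$;
- the bits $\mathbf 1[r_j(y)=1]$ and $\mathbf 1[r_j(y)=r_j(y')+1]$ for $j=1,2,3$;
- the bit of $\Gamma(h(y))$ at position $r(y')$;
- the sign of $z_c(y)-a$, where $(c,a)=h(y')$.

The label of $\{y,y'\}$ records the least $c$ with $z_c(y)\ne z_c(y')$, together with the unordered pair of the two messages. All node entries have the same label. There are at most 768 messages, so $K=768^2k$ labels suffice.

**Decided nodes.** We show that the state soon becomes a trap with probability $1-o(1)$. A state without an embedding is a trap and remains one, so below we assume that an embedding exists.

A node $v$ is *decided* for a function $f$ on the nodes of $Y$ if $f(\varphi(v))$ is the same for all embeddings $\varphi$ of the current state. This property persists over time. We use three observations.

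- (O1) If all but $t$ nodes are decided for $f$, then at least $|f^{-1}(b)|-t$ nodes are decided with value $b$.
- (O2) A revealed pair between $v$ and a node of decided side decides the side of $v$. If the two sides differ, the label also determines which message is sent by $v$.
- (O3) Let $B$ be a set of at least $\theta n+1$ nodes, determined by the past. After a further time $t$, a given node has no revealed pair to $B$ with probability at most $e^{-\theta t}$.

**Stage 1: sides.** At time 100, every set of at least $n/4$ nodes contains a revealed pair, except with probability at most

$$2^n\exp\Big(-\frac{100}n\binom{\lceil n/4\rceil}2\Big)=o(1).$$

Fix an embedding and a side $s$. At least $n/3$ nodes are sent to side $s$. Fewer than $n/4$ of them have no revealed pair to another such node. Each of the others lies in a pair whose label shows side $s$ twice. So at least $n/12$ nodes are decided with each side.

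**Stage 2: addresses.** We consider $\rho$ consecutive periods, each of length $40\rho\ln\rho$. We claim that after period $i$, all but $n/\rho^5$ nodes are decided for the side and for the three bits $\mathbf 1[r_j=i]$.

At the start of period $i$, let $B_{s,j}$ consist of the nodes decided to have side $s$ and, if $i>1$, also $r_j=i-1$. Each of these six sets has at least $n/(4\rho)+1$ nodes. For $i=1$ this follows from Stage 1, and for $i>1$ from the previous period and (O1).

By (O2), a node with revealed pairs to all six sets is decided as claimed. By (O3), a given node lacks such pairs at the end of the period with probability at most $6\rho^{-10}$. By Markov's inequality, the period fails with probability at most $6\rho^{-5}$.

So with probability at least $1-6\rho^{-4}$, all but $n/\rho^4$ nodes end this stage decided for side and address.

**Stage 3: queries.** By (O1), each combination of side and address now has at least $n/(4\rho^3)+1$ decided nodes. For a side $s$ and queries $h\ne h'$, let $B_{s,\{h,h'\}}$ consist of the decided nodes of side $s$ at whose address $\Gamma(h)$ and $\Gamma(h')$ differ. There are at most $Q^2$ such sets, and each has at least $n/16+1$ nodes.

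Wait for a further time $64\ln Q$. Call a node *good* if it then has a revealed pair to each of these sets. A good node is decided for its side, by (O2). It is also decided for its query. Indeed, two embeddings giving it queries $h\ne h'$ would disagree on the code bit that it sends to some node of the opposite side.

By (O3), a node fails to be good with probability at most $Q^2\cdot Q^{-4}$. So with probability at least $1-12/Q$, all but $n/(12Q)$ nodes are good. Let $W_{s,h}$ be the set of good nodes with side $s$ and query $h$. Then

$$|W_{s,h}|\ge\frac n{3Q}-\frac n{12Q}=\frac n{4Q}.$$

A good node has revealed pairs to both sides, so it is not in a twin pair.

**The trap.** Take a twin pair $\{u,v\}$ whose label names coordinate $c$, and take any labels $(\ell_{s,h})$. There are three cases.

1. Some $\ell_{s,h}$ is not a label containing a message of side $s$. That label is impossible towards $W_{s,h}$, so $(u,(s,h))$ and $(v,(s,h))$ conflict.
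2. Otherwise, by (O2), each $\ell_{s,h}$ forces a side on the twin that receives it. If two indices force different sides, these two indices conflict at $u$.
3. Otherwise all indices force the same side $s_0$. For $a\in[q]$, the label $\ell_{1-s_0,(c,a)}$ then identifies the twin's message. It is therefore a claim comparing the twin's coordinate $c$ with $a$. Lemma 2 gives a conflict exactly as in App. A.2.

**The bound.** With probability $1-o(1)$, the state is a $\beta$-trap with $\beta=1/(4Q)$ at time

$$d=100+40\rho^2\ln\rho+64\ln Q\le\frac{65}k\ln n.$$

Here we used $\rho^2\ln\rho=o(\ln n)$. Hence $\Lambda\ge m^2n^{-1-130/k}\ge n^{\gamma/2}$ and $\beta^2=\Omega_k(n^{-2/k})$.

In case (a), take $\tau=T$. In case (b), consecutive calls are at least $n/T$ apart, so take $\tau=\lceil T/n\rceil$. In both cases $\tau\le2m^2/n^{1+\gamma}$, and so

$$\Lambda\beta^2/\tau=\Omega_k(n^{\gamma-132/k})=\Omega_k(n^{\gamma/2}).$$

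Lemma 1 now proves Theorem 2. $\square$

## A.4 Proof that a Partial Mapping Suffices

Put $L=8\ln n$. If $mL>n/2$, then $m<2Lm^2/n$, and the result follows from Theorem 4(a). We therefore assume $mL\le n/2$.

**Removing memory.** Let $G(x)=\{\pi\in\mathrm{Sym}(U):\pi x=x\}$. It is enough to describe a procedure, possibly with memory and auxiliary randomness, whose prediction at each state $x$ is invariant under $G(x)$.

To see this, let $V_{T+1}$ be the indicator of a faithful copy. Let $V_i(x)$ be the maximum expectation of $V_{i+1}$ after step $i$, over the compact set of $G(x)$-invariant predictions. By backward induction, each $V_i$ is invariant under $\mathrm{Sym}(U)$ and bounds the conditional success probability of any such procedure. Choose a maximizer at one state of each orbit and transport it to the others. This is well defined by $G(x)$-invariance. The resulting denoiser satisfies (1) and attains $V_1$.

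**Definitions.** The procedure keeps a faithful embedding $\varphi$ of the current state $x$. If it fails to do so, it predicts uniformly from then on. Write $G=G(x)$. For every $g\in G$, the map $\varphi\circ g$ is also a faithful embedding.

An entry is *inner* if it is contained in $U$. A *component* is a connected component of the graph of revealed pairs on $U$. An isomorphism between components is a bijection that preserves the state on their inner entries and on their pairs to each mapped node. All pairs between components are masked. Hence any family of isomorphisms from distinct components to distinct components extends to an element of $G$.

Let $B$ be the set of blank nodes and $F=\varphi(B)$. A non-blank component is *loose* if $G$ moves one of its nodes. Put

$$S=\sum_{C\text{ loose}}|C|^2.$$

**The node to imitate.** Consider a step of length $\eta\le1/(6K)$, and let $N$ be the set of entries that it reveals. Each masked entry lies in $N$ independently, with probability at most $\eta/n$. For $u\in B$, $y\in F$ and $J\subseteq M$, put

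$$J_u=\{w\in M:\{u,w\}\in N\},\qquad F_y(J)=\{y'\in F:Y_{\{y',w\}}=Y_{\{y,w\}}\text{ for all }w\in J\}.$$

For fixed $J$, the sets $F_y(J)$ partition $F$ into at most $K^{|J|}$ classes. So $\sum_{y\in F}1/|F_y(J)|\le K^{|J|}$. Also,

$$\mathbb E\big[\mathbf 1[J_u\ne\emptyset]\,K^{|J_u|}\big]\le(1+K\eta/n)^n-1\le2K\eta.$$

Since $|F|=|B|$, averaging over $y$ shows that, if $B\neq\emptyset$, some $y\in F$ satisfies

$$\sum_{u\in B}\mathbb E\Big[\frac{\mathbf 1[J_u\ne\emptyset]}{k_u}\Big]\le2K\eta,\qquad\text{where }k_u=|F_y(J_u)|.\tag{3}$$

Fix such a $y$ before the step.

**The prediction.** A pair $\{u,w\}$ with $u\in B$ and $w\in M$ gets the label $Y_{\{y,w\}}$. We call every other masked entry *ordinary*. An ordinary entry $e$ gets the label $Y_{\varphi(g_e(e))}$, where the $g_e$ are independent and uniform in $G$. These label distributions are $G$-invariant.

**Embedding the ordinary entries.** We exclude two events. Each unmapped node lies in $n$ entries, of which $m$ are inner.

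- (E1) A loose component meets two entries of $N$, or a blank node lies both in an inner entry of $N$ and in another entry of $N$.

By a union bound, (E1) has probability at most

$$\sum_{C\text{ loose}}(|C|\eta)^2+m\cdot\frac{m\eta}{n}\cdot\eta=\eta^2\Big(S+\frac{m^2}{n}\Big).$$

- (E2) Two distinct ordinary entries $e,e'\in N$ meet distinct components $C,C'$ with $g_e(C)=g_{e'}(C')$.

In an isomorphism class of $b$ components, this equality has probability $1/b$. A loose class therefore contributes at most $b(|C|\eta)^2$. Ordinary entries that meet a blank node are inner, so the blank class contributes at most $m(m\eta/n)^2$. Thus (E2) also has probability at most $\eta^2(S+m^2/n)$.

Outside these events, each loose or blank component meets at most one ordinary entry $e\in N$. The restrictions of the corresponding $g_e$ to these components have distinct images. Choose $g$ uniformly among the elements of $G$ that extend all these restrictions. Then $\psi=\varphi\circ g$ embeds $x$ together with all new ordinary entries.

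On (E1) or (E2), let $g$ be uniform in $G$, and define $\psi$ in the same way. Multiplying all the $g_e$ on the left by one element of $G$ preserves their joint law and both events. Hence $g$ is uniform given $N$. In particular, $g$ is independent of $N$.

**Embedding the imitators.** Call $u\in B$ an *imitator* if $J_u\ne\emptyset$. Outside (E1), an imitator lies in no new inner entry. We keep $\psi$ on the non-blank nodes and on the blank nodes that lie in new inner entries. It remains to give each imitator $u$ its own unoccupied position in $F_y(J_u)$. The other blank nodes can then take the remaining positions of $F$.

Place the imitators greedily, in nondecreasing order of $k_u$. This succeeds if every imitator $u$ satisfies $A_u<k_u$, where

$$A_u=\#\{\text{imitators }v\ne u:k_v\le k_u\}+\sum_{e\in N\text{ inner}}|\psi(e)\cap F_y(J_u)|.$$

Given $g$ and $J_u$, this is a sum of independent variables with values in $[0,2]$. By (3), the first term has mean at most $2K\eta k_u$. The second has mean at most $k_um\eta/n\le\eta k_u$. So $A_u$ has mean at most $3K\eta k_u\le k_u/2$ and variance at most $6K\eta k_u$. Chebyshev's inequality gives

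$$\Pr(A_u\ge k_u\mid g,J_u)\le24K\eta/k_u.$$

Summing over imitators and using (3) again bounds the probability of a failed placement by $48K^2\eta^2$. Altogether, the procedure fails in this step with conditional probability at most

$$\eta^2\,(48K^2+2m^2/n+2S).\tag{4}$$

**Few components are loose.** At any time up to $L$, each entry is revealed independently with probability at most $L/n$. Put $\lambda=mL/n\le1/2$. There are three kinds of loose components, and we bound each in terms of the set of revealed entries alone.

- Components with at least two nodes contribute to $S$ at most twice the number of ordered pairs of distinct nodes joined by a revealed path in $U$. The mean contribution is at most $2m\sum_{j\ge1}\lambda^j\le4m\lambda$.
- Single nodes with a revealed node entry contribute at most $\lambda$ in mean.
- Any other loose single node shares a revealed mapped neighbour with another unmapped node. These contribute at most $m^2n(L/n)^2$ in mean.

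Hence $\mathbb ES\le6m^2L^2/n$.

**The schedule.** Put

$$T-1=\Big\lceil\frac{2L^2}\varepsilon\Big(48K^2+\frac{14m^2L^2}n\Big)\Big\rceil,\qquad\eta=\frac L{T-1}\le\frac1{6K},$$

and make the calls at times $0,\eta,\dots,L$. Summing (4) over the first $T-1$ steps, the procedure still has its embedding at time $L$ with probability at least $1-\varepsilon/2$.

Let $p=1-e^{-L/n}$. At time $L$, two given unmapped nodes have the same set of revealed mapped neighbours with probability

$$(1-2p(1-p))^{n-m}\le e^{-L/2}=n^{-4}.$$

So $G$ is trivial except with probability $n^{-2}\le\varepsilon/2$. In that case the last call predicts $Y_{\varphi(e)}$ for every masked entry $e$, and the output is a faithful copy. This proves Theorem 3. $\square$

## A.5 Proof that the Cross-Entropy Optimum Pays for Every Unmapped Node

**Upper bound.** Let $E_p$ contain each entry independently with probability $p$. Let $f(p)$ be the entropy of $Z_{E_p}$, averaged over $E_p$. Then

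$$f'(p)=\sum_e\mathbb E\,H\big(Z_e\mid Z_{E_p\setminus\{e\}}\big).$$

Conditioning reduces entropy, so $f$ is nondecreasing and concave. Moreover $f(0)=0$, $f(1)\le m\ln n$ and $f'(0)\le n^2\ln K$.

Compare the sampler with the process that draws $Z$ and reveals its entries on the same schedule. By the chain rule, the relative entropy of the latter trajectory with respect to the former is

$$\Delta=\sum_{i=1}^T(p_{i+1}-p_i)f'(p_i)-f(1).$$

Put $\delta=\varepsilon/(2m\ln n)$ and $p_i=(1+\delta)^{i-T-1}$ for $i\ge2$. Take the least $T$ with $p_3\le n^{-3}$, so that $T=O(\varepsilon^{-1}m\log^2n)$.

The terms $i=1,2$ sum to at most $p_3f'(0)\le(\ln K)/n$. For $i\ge3$, concavity gives

$$(p_{i+1}-p_i)f'(p_i)=(1+\delta)(p_i-p_{i-1})f'(p_i)\le(1+\delta)\big(f(p_i)-f(p_{i-1})\big).$$

Hence $\Delta\le\delta f(1)+(\ln K)/n\le\varepsilon$. The comparison process always ends in a faithful copy. By the data processing inequality, the sampler does so with probability at least $e^{-\Delta}\ge1-\varepsilon$.

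**Lower bound.** Let $Y$ join half of the unmapped nodes to all of $M$, and let it have no other edges. Call an unmapped node *touched* once one of its pairs to $M$ is revealed. By time $1/8$, each unmapped node is touched independently with probability at most $1/8$. By Hoeffding's inequality, at most $m/4$ are touched, except with probability $e^{-m/32}$.

Suppose that a faithful embedding exists and at most $m/4$ nodes are touched. Then each of the two types of unmapped node has at least $m/4$ places left among the untouched nodes. So the posterior denoiser gives both labels probability at least $1/4$ on every pair between an untouched node and $M$.

Cut $(0,1/8]$ into $2T$ intervals of length $\eta=1/(16T)$. At least $T$ of them have no call in their interior. Split $M$ into two parts with at least $n/5$ nodes each.

Consider a node that is untouched at the start of such an interval. By (2), with probability at least $(\eta/80)^2$ it receives both an edge to the first part and a non-edge to the second. This leaves no faithful embedding. These events are independent across the at least $3m/4$ untouched nodes.

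Conditioning successively as in Lemma 1, the probability of a faithful copy is at most

$$e^{-m/32}+\exp\Big(-T\cdot\frac{3m}4\Big(\frac\eta{80}\Big)^2\Big)\le2e^{-c_1m/T}.$$

This proves Theorem 4. $\square$
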